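\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{How many scalar accelerators does it take\\ to beat a Hyperpower method?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalar accelerators, such as ratios of residual norms, have been proposed as a way to save matrix products in iterative matrix inversion. We bound what they can achieve in the worst case. A scheme may use $k$ arbitrary continuous real functions of the $n\times n$ matrix $A$ in any way, provided that its output is a polynomial of degree $d$ in the entries of $A$ once these functions are frozen. We prove that if $3(d+1)\sqrt k<n$, its worst residual on positive definite matrices with spectrum in $[1,\kappa]$ is at least $(1-3(d+1)\sqrt k/n)^{1/2}$ times that of the Chebyshev method of the same degree. The same holds for the Hyperpower method on $\|I-A\|\le\sigma<1$. So, at any fixed degree, $o(n^2)$ continuous accelerators gain nothing as $n\to\infty$. Conversely, for $4n\le k\le n^2$, a suitable choice of $k$ continuous accelerators gives the exact inverse on both classes with at most $\log_2(n^2/k)+7$ products. In this range of $k$, the two results determine the optimal number of products for positive definite matrices up to a factor of two and an additive constant. The lower bound comes from a Borsuk--Ulam theorem for contractions that have a power of norm one. We also show that a recent four-product method, announced as having order six, has orbits of order exactly four for every $n\ge3$.
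\end{abstract}

\section{Introduction}

Iterations that approximate the inverse of $A\in\C^{n\times n}$ by matrix products alone suit parallel hardware, and their cost is usually measured by the number of products. The basic example is the Newton--Schulz method \cite{Schulz},
\begin{equation}\label{eq:NS}
X_{i+1}=X_i(2I-AX_i),\qquad i=0,1,\ldots
\end{equation}
In terms of the residual $R_i=I-AX_i$, it is the case $p=2$ of the Hyperpower family
\begin{equation}\label{eq:HP}
X_{i+1}=X_i(I+R_i+\cdots+R_i^{p-1}),\qquad R_{i+1}=R_i^p .
\end{equation}
For positive definite matrices, Pan and Schreiber \cite{PS} rescale \eqref{eq:NS} so that the residual becomes a Chebyshev polynomial. Many authors have reduced the number of products needed for a given order; see \cite{Sao} and its references.

Another approach lets the coefficients depend on the matrix. Cordero and Torregrosa \cite{CT} introduce the four-product scheme CTM,
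\begin{equation}\label{eq:CTM}
Y_i=X_i(2I-AX_i),\qquad X_{i+1}=Y_i\big((2+\nu_i)I-(1+\nu_i)AY_i\big),
\end{equation}
with the \emph{scalar accelerator} $\nu_i=\|I-AY_i\|_F^2/\|I-AX_i\|_F^2$. They state that it has order six, and they present it as the first of a new class of methods. Coefficients computed from the iterates are also used in \cite{KPRK,PRISM,TC}.

This raises the question of how much accelerators can gain. Operations of cost $O(n^2)$ are treated as free in \cite{CT}, so there is no reason to stop at one norm. A method could compute all the row norms, a diagonal scaling, a low-rank correction or a sparse approximate inverse. It could also transpose its iterates or extract their triangular parts. We cover these possibilities with one definition. A \emph{$(d,k)$-scheme} evaluates $k$ real functions of $A$, at no cost and with unlimited precision. It uses their values to select a polynomial map of degree $d$ in the entries of $A$, and applies that map. A method with $m$ products has $d\le2^m$.

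Our main result is that, for continuous accelerators and $3(d+1)\sqrt k<n$, some Hermitian $A$ with spectrum in $[1,\kappa]$ satisfies
\begin{equation}\label{eq:intro}
\|I-AX(A)\|\ \ge\ \Big(1-\frac{3(d+1)\sqrt k}{n}\Big)^{1/2}\,\frac{1}{T_{d+1}\big(\frac{\kappa+1}{\kappa-1}\big)} .
\end{equation}
Here $T_{d+1}$ is the Chebyshev polynomial, and the last factor is the residual attained with no accelerator. On the ball $\|I-A\|\le\sigma$, the same bound holds with the Hyperpower residual $\sigma^{d+1}$ as last factor. The hypothesis cannot be weakened to $(d+1)\sqrt k\le n$, because Cramer's rule is exact with $d=n-1$ and one accelerator.

We complement \eqref{eq:intro} with a construction. For $4n\le k\le n^2$, $\kappa\ge4$ and $\varepsilon\le1/2$, the least number of products that guarantees residual $\varepsilon$ with $k$ continuous accelerators lies between $\mu-4$ and $2\mu+7$, where
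\begin{equation}\label{eq:mu}
\mu=\log_2\min\big\{n/\sqrt k,\ \sqrt\kappa\,\ln(1/\varepsilon)\big\}.
\end{equation}
In particular, a number of products bounded independently of $n$ and $\varepsilon$ suffices if and only if $k$ is at least a fixed fraction of $n^2$.

When the accelerators are only the coefficients of a polynomial in $A$, the Chebyshev bound is classical. One takes a diagonal matrix with eigenvalues at the extremal points of the Chebyshev polynomial. That argument fails here, since $n$ accelerators invert every positive diagonal matrix without any product. Kung's bound on order per multiplication \cite{Kung} concerns scalar iterations with constant coefficients. The lower bounds in \cite{BHSW,DEM} concern algorithms that learn about $A$ only through matrix--vector products, whereas an accelerator reads the whole matrix. We know of no earlier lower bound for the class considered here. The use of Borsuk's theorem against continuous parameter selection goes back to the nonlinear widths of DeVore, Howard and Micchelli \cite{DHM}. What is new in our proof is the space to which a theorem of that type is applied.

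Section~\ref{sec:main} contains the lower bound. Section~\ref{sec:eff} gives the construction and the count of products. Section~\ref{sec:order} treats the order of convergence, including that of CTM, and Section~\ref{sec:fun} extends the bound to other matrix functions. Section~\ref{sec:concl} collects the conclusions.

\section{Main results}\label{sec:main}

Arithmetic is exact, and $\|\cdot\|$ denotes the Euclidean or the spectral norm. For $0<\sigma<1$ and $\kappa>1$, let
\[
\mathcal B_\sigma=\{A\in\C^{n\times n}:\|I-A\|\le\sigma\},\qquad
\mathcal H_\kappa=\{A\in\C^{n\times n}:A=A^*,\ I\preceq A\preceq\kappa I\}.
\]
The first class is the usual hypothesis $\|I-AX_0\|\le\sigma$, normalized so that $X_0=I$.

\begin{definition}
Let $d\ge0$ and $k\ge1$. A \emph{$(d,k)$-scheme} on $\mathcal A\subset\C^{n\times n}$ is a map
\[
X(A)=P_{\theta(A)}(A),\qquad \theta:\mathcal A\to\R^k,
\]
where, for each $y\in\R^k$, the entries of the matrix $P_y(A)$ are polynomials of degree at most $d$ in the real and imaginary parts of the entries of $A$. The components of $\theta$ are the \emph{accelerators}.
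\end{definition}

Nothing is assumed about the dependence of $P_y$ on $y$. Some assumption on $\theta$ is necessary, because one arbitrary real number can encode $A$.

A \emph{scheme with $m$ products} has the form
\begin{equation}\label{eq:circuit}
Z_0=A,\qquad Z_j=L_j(Z_0,\ldots,Z_{j-1})\,L_j'(Z_0,\ldots,Z_{j-1}),\qquad X=L(Z_0,\ldots,Z_m),
\end{equation}
where $L_j,L_j',L$ are real-affine maps into $\C^{n\times n}$ whose coefficients are arbitrary functions of $\theta(A)$. It is a $(2^m,k)$-scheme. Adjoints, traces, triangular parts, and multiplication by any matrix built from the accelerators are all free. Operations of high degree, such as solving a dense triangular system taken from $A$, are not free.

\begin{theorem}\label{thm:main}
Suppose that $3(d+1)\sqrt k<n$, and let $\gamma=(1-3(d+1)\sqrt k/n)^{1/2}$.
\begin{enumerate}
\item[(a)] For every $(d,k)$-scheme on $\mathcal B_\sigma$ with continuous accelerators, some $A\in\mathcal B_\sigma$ satisfies
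\[
\|I-AX(A)\|\ge\gamma\,\sigma^{d+1}.
\]
\item[(b)] For every $(d,k)$-scheme on $\mathcal H_\kappa$ with continuous accelerators, some $A\in\mathcal H_\kappa$ satisfies
\[
\|I-AX(A)\|\ge\gamma\Big/T_{d+1}\Big(\frac{\kappa+1}{\kappa-1}\Big).
\]
\end{enumerate}
\end{theorem}

The Hyperpower and Chebyshev polynomials attain these values with $\gamma$ replaced by $1$. The hypothesis is sharp, up to the constant $3$, at both ends of the range of $k$. Indeed, there are exact schemes on $\mathcal H_\kappa$ with $(d,k)=(n-1,1)$, namely $\operatorname{adj}(A)/\det A$, and with $(d,k)=(0,n^2)$.

The proof looks for a regular polygon of matrices whose vertices all have the same accelerators. The polygon is generated by an element of
\[
\mathcal K_q=\{W\in\C^{n\times n}:\|W\|\le1,\ \|W^q\|=1\}.
\]
Such a matrix acts as a shift on a chain of $q+1$ unit vectors, which lets us reduce to a scalar problem. We first show that $\mathcal K_q$ has no cohomology in low degrees. The coordinates in the next proof are a form of the Schur parameters of a contraction \cite{FF}.

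\begin{lemma}\label{lem:acyclic}
Let $q\ge1$ and let $\ell$ be prime. Then $\widetilde H^i(\mathcal K_q;\F_\ell)=0$ whenever $i+1<2n^2/q$.
\end{lemma}

\begin{proof}
We use two standard facts on sheaf cohomology with compact supports, for locally compact Hausdorff spaces and coefficients in $\F_\ell$ \cite[Chapters III and VII]{Iversen}.
\begin{itemize}
\item[(F1)] If $Z$ is closed in $Y$, there is a long exact sequence
\[
\cdots\to H_c^i(Y\setminus Z)\to H_c^i(Y)\to H_c^i(Z)\to H_c^{i+1}(Y\setminus Z)\to\cdots .
\]
\item[(F2)] If $\pi:Y\to Y'$ is continuous and every fiber has $H_c^i=0$ for $i<f$, then $H_c^i(Y)=0$ for $i<f$. This follows from the Leray spectral sequence, since the stalks of $R^i\pi_!\F_\ell$ are the groups $H^i_c$ of the fibers.
\end{itemize}
Let $\mathcal U=\{W:\|W\|\le1,\ \|W^q\|<1\}$. The closed unit ball is compact and contractible, and $\mathcal K_q$ is not empty. So (F1) gives $\widetilde H^i(\mathcal K_q)\cong H_c^{i+1}(\mathcal U)$, and we must prove that $H_c^i(\mathcal U)=0$ for $i<2n^2/q$.

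\emph{Step 1: strata.} For a contraction $W$, define
\[
E_j=\{x:\|W^jx\|=\|x\|\}=\ker\big(I-(W^j)^*W^j\big).
\]
Then $\C^n=E_0\supset E_1\supset\cdots$, and $W\in\mathcal U$ if and only if $E_q=\{0\}$. Let $G_j=E_{j-1}\ominus E_j$ be the orthogonal complement of $E_j$ in $E_{j-1}$, and let $s_j=\dim G_j$. For $W\in\mathcal U$ we have $s_1+\cdots+s_q=n$, and hence
\begin{equation}\label{eq:CS}
s_1^2+\cdots+s_q^2\ge n^2/q .
\end{equation}
Let $\mathcal U_s$ be the subset of $\mathcal U$ on which $s=(s_1,\ldots,s_q)$ takes a given value.

Each $\dim E_j$ is upper semicontinuous in $W$. Therefore the sets $\mathcal U^c=\{W\in\mathcal U:\sum_{j\le q}\dim E_j\ge c\}$ are closed in $\mathcal U$, and each $\mathcal U^c\setminus\mathcal U^{c+1}$ is a finite disjoint union of relatively open sets $\mathcal U_s$. By (F1), it suffices to prove the vanishing for each $\mathcal U_s$.

\emph{Step 2: a map on each stratum.} Let $W_j$ be the compression of $W$ to $E_j$, so that $W_0=W$. For $j\ge1$, a vector $x$ lies in $E_j$ if and only if $\|Wx\|=\|x\|$ and $Wx\in E_{j-1}$. Thus $W$ maps $E_j$ isometrically into $E_j\oplus G_j$, and we can write
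\[
W|_{E_j}=W_j+B_j,\qquad B_j:E_j\to G_j,\qquad B_j^*B_j=I-W_j^*W_j .
\]
The kernel of $B_j$ is $\{x\in E_j:Wx\in E_j\}=E_{j+1}$. Together with the definition of $E_1$, this gives
\begin{equation}\label{eq:ker}
\ker(I-W_j^*W_j)=E_{j+1}\qquad(j\ge0).
\end{equation}
Take the polar decomposition $B_j=V_j(I-W_j^*W_j)^{1/2}$, in which $V_j:E_j\to G_j$ is a partial isometry with kernel $E_{j+1}$. All the ranks involved are constant on $\mathcal U_s$. So the orthogonal projectors onto the $E_j$, and the $V_j$ extended by zero, are continuous functions of $W$ there. Let $\pi(W)=(E_j,V_j)_{1\le j\le q}$, regarded as a tuple of matrices.

\emph{Step 3: the fibers are Euclidean spaces.} Fix a value $(E_j,V_j)_j$ of $\pi$, with $E_{q+1}=\{0\}$. We define sets $Y_q,\ldots,Y_0$ such that each $Z\in Y_j$ is a contraction on $E_j$ with $\ker(I-Z^*Z)=E_{j+1}$. Let $Y_q$ consist of the only operator on $E_q=\{0\}$. For $Z\in Y_j$ with $j\ge1$, the map
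\[
\phi_Z=Z+V_j(I-Z^*Z)^{1/2}:E_j\to E_{j-1}
\]
is an isometry, since $V_j$ is isometric on the range $E_j\ominus E_{j+1}$ of the square root. Let $Y_{j-1}$ consist of the operators on $E_{j-1}=E_j\oplus G_j$ that equal some $\phi_Z$, $Z\in Y_j$, on $E_j$, and that map $G_j$ into $E_{j-1}\ominus\phi_Z(E_j)$ with norm less than one. These are contractions that preserve the norm exactly on $E_j$, as required. Note that $Z$ is recovered by compressing to $E_j$.

We claim that the fiber is $Y_0$. A contraction that preserves the norm exactly on a subspace $E$ maps $E^\perp$ into the orthogonal complement of the image of $E$, with norm less than one. So, if $W$ is in the fiber, \eqref{eq:ker} and downward induction give $W_j\in Y_j$ for all $j$. Conversely, let $W\in Y_0$. Its compression to $E_j$ lies in $Y_j$. By \eqref{eq:ker} and upward induction, $W$ has the prescribed subspaces $E_j$. It has the prescribed $V_j$ by uniqueness of the polar decomposition. This proves the claim.

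By construction, $Y_{j-1}$ is the open unit ball bundle of a vector bundle over $Y_j$. Its fiber at $Z$ is $\operatorname{Hom}(G_j,E_{j-1}\ominus\phi_Z(E_j))$, which has real dimension $2s_j^2$. An open ball bundle is homeomorphic to its vector bundle, and vector bundles over a Euclidean space are trivial. By induction, $Y_0$ is homeomorphic to $\R^f$ with $f=2\sum_js_j^2$. Since $H_c^i(\R^f)=0$ for $i<f$, the lemma follows from (F2) and \eqref{eq:CS}.
\end{proof}

\begin{lemma}\label{lem:BU}
Let $\ell$ be an odd prime with $k(\ell-1)q<2n^2$. For every continuous $\Theta:\mathcal K_q\to\R^k$, there is $W\in\mathcal K_q$ such that $\Theta(zW)$ takes the same value for all $z$ with $z^\ell=1$.
\end{lemma}

\begin{proof}
We use the following form of the Borsuk--Ulam theorem \cite{Volovikov}. If the cyclic group of prime order $\ell$ acts freely on a compact Hausdorff space $K$ and on a sphere $S^N$, and $\widetilde H^i(K;\F_\ell)=0$ for all $i\le N$, then there is no continuous equivariant map $K\to S^N$.

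The $\ell$th roots of unity act freely on $\mathcal K_q$ by multiplication. Define
\[
\Phi(W)=\Big(\Theta(zW)-\frac1\ell\sum_{w^\ell=1}\Theta(wW)\Big)_{z^\ell=1}.
\]
This map is equivariant for the cyclic shift on the space of $\ell$-tuples in $\R^k$ with zero sum. That space has dimension $k(\ell-1)$, and the action on its unit sphere is free because $\ell$ is prime. If $\Phi$ had no zero, then $\Phi/\|\Phi\|$ would be an equivariant map to $S^N$ with $N=k(\ell-1)-1$. Since $N+1<2n^2/q$, this contradicts Lemma~\ref{lem:acyclic} and the theorem just quoted.
\end{proof}

The last step compresses the scheme to a banded approximate inverse of a tridiagonal Toeplitz matrix and averages along its diagonals. For the classical link between banded inverses and polynomial approximation, see \cite{DMS}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $D=d+1$. By Bertrand's postulate there is a prime $\ell$ with $n/\sqrt{2k}<\ell\le 2n/\sqrt{2k}$. It satisfies
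\begin{equation}\label{eq:prime}
k(\ell-1)(\ell+1)<2n^2,\qquad \frac{2D}{\ell}<\frac{3D\sqrt k}{n}<1 .
\end{equation}
In particular, $\ell$ is odd. Define $\alpha(\zeta)=a_0+a_1\zeta+a_{-1}\zeta^{-1}$ by
\[
\alpha(\zeta)=1-\sigma\zeta\quad\text{in case (a)},\qquad
\alpha(\zeta)=\frac{\kappa+1}2-\frac{\kappa-1}4(\zeta+\zeta^{-1})\quad\text{in case (b)}.
\]
For every contraction $W$, the matrix $\alpha(W)=a_0I+a_1W+a_{-1}W^*$ lies in the domain of the scheme.

\emph{Step 1: freezing the accelerators.} Apply Lemma~\ref{lem:BU} with $q=\ell+1$ and $\Theta(W)=\theta(\alpha(W))$. We obtain $W\in\mathcal K_{\ell+1}$ and $y\in\R^k$ with $\theta(\alpha(zW))=y$ whenever $z^\ell=1$. Since $P_y$ has degree at most $d$, on $|z|=1$ we have expansions
\[
P_y(\alpha(zW))=\sum_{|j|\le d}Q_jz^j,\qquad
F(z):=I-\alpha(zW)P_y(\alpha(zW))=\sum_{|j|\le D}F_jz^j .
\]
With $Q_j=0$ for $|j|>d$, the coefficients satisfy
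\begin{equation}\label{eq:Fj}
F_j=\delta_{j0}I-a_0Q_j-a_1WQ_{j-1}-a_{-1}W^*Q_{j+1}.
\end{equation}
When $z^\ell=1$, the matrix $F(z)$ is the residual of the scheme at $A=\alpha(zW)$. It therefore suffices to bound $\rho=\max_{z^\ell=1}\|F(z)\|$ from below.

\emph{Step 2: a scalar residual.} Choose a unit vector $x_0$ with $\|W^{\ell+1}x_0\|=1$. Then $x_i=W^ix_0$ is a unit vector for $0\le i\le\ell+1$. For a contraction, $\|Wx\|=\|x\|$ implies $W^*Wx=x$. Hence
\begin{equation}\label{eq:chain}
Wx_i=x_{i+1},\qquad W^*x_i=x_{i-1}\qquad(1\le i\le\ell).
\end{equation}
Let $J=\{D+1,\ldots,\ell-D\}$, which has $\ell-2D\ge1$ elements. If $h\in J$ and $|j|\le D$, then $1\le h+j\le\ell$. Define the Laurent polynomials
\[
\xi(\zeta)=\frac1{|J|}\sum_{h\in J}\sum_{|j|\le d}(x_{h+j}^*Q_jx_h)\,\zeta^j,\qquad
\varphi(\zeta)=\frac1{|J|}\sum_{h\in J}\sum_{|j|\le D}(x_{h+j}^*F_jx_h)\,\zeta^j .
\]
By \eqref{eq:chain}, $x_{h+j}^*W=x_{h+j-1}^*$ and $x_{h+j}^*W^*=x_{h+j+1}^*$. Substituting \eqref{eq:Fj} gives
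\begin{equation}\label{eq:scalar}
\varphi(\zeta)=1-\alpha(\zeta)\,\xi(\zeta).
\end{equation}

\emph{Step 3: comparison with the matrix residual.} Fix $\zeta$ with $|\zeta|=1$, and set
\[
u(z)=\sum_{i=1}^{\ell}(z/\zeta)^ix_i,\qquad v(z)=\sum_{h\in J}(z/\zeta)^hx_h .
\]
Let $\langle\cdot\rangle$ denote the mean over the $\ell$th roots of unity $z$. For $1\le i,i'\le\ell$ we have $\langle z^{i-i'}\rangle=\delta_{ii'}$. Consequently,
\[
\langle u^*Fv\rangle=|J|\,\varphi(\zeta),\qquad \langle\|u\|^2\rangle=\ell,\qquad\langle\|v\|^2\rangle=|J| .
\]
The Cauchy--Schwarz inequality gives $|J|\,|\varphi(\zeta)|\le\rho\sqrt{\ell|J|}$. By \eqref{eq:prime},
\begin{equation}\label{eq:compare}
\rho\ge\Big(1-\frac{2D}\ell\Big)^{1/2}\max_{|\zeta|=1}|\varphi(\zeta)|\ge\gamma\max_{|\zeta|=1}|\varphi(\zeta)| .
\end{equation}

\emph{Step 4: the scalar problem.} In case (a), \eqref{eq:scalar} gives $\varphi(1/\sigma)=1$. The function $\zeta^{-D}\varphi(\zeta)$ is a polynomial in $1/\zeta$, so the maximum principle yields $\max_{|\zeta|=1}|\varphi|\ge\sigma^D$.

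In case (b), $\alpha(\zeta)=\alpha(1/\zeta)$, and $\xi(\zeta)+\xi(1/\zeta)$ is a polynomial of degree at most $d$ in $\alpha(\zeta)$. Thus $\frac12(\varphi(\zeta)+\varphi(1/\zeta))=g(\alpha(\zeta))$, where $\deg g\le D$ and $g(0)=1$. The map $\alpha$ sends the unit circle onto $[1,\kappa]$. By Chebyshev's extremal property, $\max_{[1,\kappa]}|g|\ge1/T_D(\frac{\kappa+1}{\kappa-1})$. In both cases, \eqref{eq:compare} completes the proof.
\end{proof}

\begin{remark}
For schemes defined only on real matrices, Theorem~\ref{thm:main} holds with $n$ replaced by $n'=\lfloor n/2\rfloor$ in the hypothesis and in $\gamma$. For $A\in\C^{n'\times n'}$, put
\[
\widehat A=\begin{pmatrix}\operatorname{Re}A&-\operatorname{Im}A\\ \operatorname{Im}A&\operatorname{Re}A\end{pmatrix},\qquad
\Omega=\frac1{\sqrt2}\begin{pmatrix}I\\-\mathrm iI\end{pmatrix}.
\]
If $n$ is odd, append a diagonal entry $1$ to $\widehat A$ and a zero row to $\Omega$. Then $\Omega^*\widehat A=A\Omega^*$. So the residual of the complex scheme $A\mapsto\Omega^*X(\widehat A)\Omega$ is a compression of $I-\widehat AX(\widehat A)$.
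\end{remark}

\section{Computational efficiency analysis}\label{sec:eff}

We now show that sufficiently many continuous accelerators give the exact inverse with few products. The construction uses block Krylov bases, as in \cite{EGGSV}, and closes their chains by a low-rank term, as in pole assignment \cite{Brunovsky}. Storing only the ends of chains is also the idea of Hellman's time--memory trade-off \cite{Hellman}. A fixed starting block does not generate a Krylov basis for every $A$, which would destroy continuity. We avoid this with a graded scaling in the manner of \cite{FisherFuller}.

\begin{theorem}\label{thm:exact}
Let $0<a\le b$ and
\[
\mathcal A=\{A\in\C^{n\times n}:\|A\|\le b,\ \operatorname{Re}(x^*Ax)\ge a\|x\|^2\text{ for all }x\}.
\]
Let $r$ and $N$ be integers with $1\le r\le n$ and $N\ge n/r$. There are a fixed matrix $C$ and continuous maps $U:\mathcal A\to\C^{n\times r}$, $V:\mathcal A\to\C^{r\times n}$ such that $M=C+U(A)V(A)$ satisfies
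\[
A^{-1}=(MA)^{N-1}M\qquad\text{for all }A\in\mathcal A.
\]
This is an exact $(N-1,4nr)$-scheme. If $N=2^j+1$, it uses $j+3$ products, including those that form and apply $M$.
\end{theorem}

Both $\mathcal B_\sigma$ and $\mathcal H_\kappa$ are contained in sets of this form.

\begin{proof}
Let $\eta=a^2/(8b^2)$ and $\Lambda=\diag(\eta,\eta^2,\ldots,\eta^n)$. Let $S$ be the shift with $Se_i=e_{i+r}$ for $i\le n-r$ and $Se_i=0$ otherwise. Put $C=S\Lambda$, and define
\[
v_i=e_i\quad(1\le i\le r),\qquad v_{i+r}=CAv_i\quad(1\le i\le n-r).
\]
We claim that $\mathcal V_i=\spn(v_1,\ldots,v_i)$ is a graph $\{(w,\Gamma w):w\in\C^i\}$ over the first $i$ coordinates, with slope $\|\Gamma\|\le a/(2b)$. This is clear for $i\le r$. Assume it for some $i\le n-r$.

The leading $i\times i$ block of $A$ has smallest singular value at least $a$. So the first $i$ coordinates of $A(w,\Gamma w)$ have norm at least $(a-b\|\Gamma\|)\|w\|\ge\frac a2\|w\|$. The other coordinates have norm at most $2b\|w\|$. Hence $A\mathcal V_i$ is a graph of slope at most $4b/a$. Multiplying by $\Lambda$ gives a graph of slope at most $4\eta b/a=a/(2b)$. Finally,
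\[
\mathcal V_{i+r}=\spn(e_1,\ldots,e_r)+S\Lambda A\mathcal V_i .
\]
The shift discards only dependent coordinates, since $i+r\le n$. So $\mathcal V_{i+r}$ is a graph over the first $i+r$ coordinates with no larger slope. The claim follows, and $v_1,\ldots,v_n$ is a basis for every $A\in\mathcal A$.

This basis splits into $r$ chains $v_i,v_{i+r},v_{i+2r},\ldots$, each of length at most $N$. For each chain, fix a monic divisor of $z^N-1$ whose degree is the length of the chain. Let $B$ act on that chain as the companion matrix of the divisor, sending every vector but the last to the next one. Then $B^N=I$, the matrix $B$ is continuous in $A$, and $B-CA$ vanishes on $v_1,\ldots,v_{n-r}$. Therefore $B-CA=UZ$, where
\[
U=(B-CA)[v_{n-r+1},\ldots,v_n]
\]
and $Z$ consists of the last $r$ rows of $[v_1,\ldots,v_n]^{-1}$. With $V=ZA^{-1}$ we get $MA=B$, and so $(MA)^{N-1}MA=I$.

The accelerators are the real and imaginary parts of the entries of $U$ and $V$. For $N=2^j+1$, the products are $UV$, $MA$, $j$ squarings and a final multiplication by $M$.
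\end{proof}

Theorem~\ref{thm:exact} marks the limit of any lower bound that treats accelerators as free. It is not a practical algorithm: computing $V$ involves $r$ linear systems, and the basis is badly scaled.

Let $m^*(n,k,\kappa,\varepsilon)$ be the least $m$ for which some scheme \eqref{eq:circuit} with $k$ continuous accelerators satisfies $\|I-AX(A)\|\le\varepsilon$ on all of $\mathcal H_\kappa$.

\begin{theorem}\label{thm:count}
Let $\kappa\ge4$, $0<\varepsilon\le1/2$ and $1\le k\le n^2$, and let $\mu$ be given by \eqref{eq:mu}. Then $m^*\ge\mu-4$. If $k\ge4n$, then also $m^*\le2\mu+7$.
\end{theorem}

\begin{proof}
Put $\lambda=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. Then $T_D(\frac{\kappa+1}{\kappa-1})=\cosh(D\lambda)$ and $2/\sqrt\kappa\le\lambda\le4/\sqrt\kappa$.

Consider a successful scheme with $m$ products, and let $D=2^m+1\le2^{m+1}$. If $6D\sqrt k\ge n$, then $2^m\ge n/(12\sqrt k)$. Otherwise Theorem~\ref{thm:main}(b) applies with $\gamma\ge1/\sqrt2$, and it gives $e^{D\lambda}\ge1/(\sqrt2\,\varepsilon)\ge\varepsilon^{-1/2}$. In that case $2^m\ge\sqrt\kappa\ln(1/\varepsilon)/16$. Either way, $m\ge\mu-4$.

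For the upper bound we use the better of two schemes. The first is the scaled iteration of \cite{PS}, which needs no accelerator:
\[
X_0=\frac2{\kappa+1}I,\qquad X_{i+1}=\frac{2\tau_i^2}{\tau_{i+1}}X_i(2I-AX_i),\qquad \tau_i=\cosh(2^i\lambda).
\]
Its residual after $j$ steps has norm at most $1/\tau_j\le2e^{-2^j\lambda}$. This is at most $\varepsilon$ for $j=\lceil\log_2(\sqrt\kappa\ln(1/\varepsilon))\rceil$, and the cost is $2j$ products.

The second is Theorem~\ref{thm:exact} with $r=\lfloor k/(4n)\rfloor\ge k/(8n)$ and $j=\lceil\log_2(n/r)\rceil$. It uses at most $k$ accelerators and $j+3\le2\log_2(n/\sqrt k)+7$ products.
\end{proof}

\section{Order analysis}\label{sec:order}

For the order of convergence, continuity can be replaced by the assumption that $\theta$ is semialgebraic. This allows any fixed finite sequence of arithmetic operations, square roots and comparisons, and therefore pivoting and branching.

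\begin{theorem}\label{thm:order}
Let $X$ be a $(d,k)$-scheme defined on the Hermitian matrices near $I$, with $3(d+1)\sqrt k<n$. Suppose that $\theta$ is continuous or semialgebraic. If $\|I-AX(A)\|=O(\|I-A\|^p)$ as $A\to I$, then $p\le d+1$.
\end{theorem}

\begin{proof}
We first find a Hermitian matrix $H$ and $\beta>0$ with the following property. For all small $t>0$, the map $\theta$ is continuous on the ball of radius $\beta t$ about $A_t=I+tH$. If $\theta$ is continuous, take $H=0$.

If $\theta$ is semialgebraic, consider $(t,R)\mapsto\theta(I+tR)$ for small $t>0$ and Hermitian $R$ with $\|R\|<1$. Its domain has dimension $n^2+1$, and it is continuous outside a semialgebraic subset $\Sigma$ of dimension at most $n^2$. The set $\overline\Sigma\setminus\Sigma$ has dimension less than $n^2$ \cite[Section 2.8]{BCR}. So some point $(0,H)$ with $\|H\|<1$ lies outside $\overline\Sigma$, which gives the property.

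Now take $\kappa=1+\beta t/2$. For $A'\in\mathcal H_\kappa$, the matrix $A=A_t^{1/2}A'A_t^{1/2}$ lies in that ball. Hence $X'(A')=A_t^{1/2}X(A)A_t^{1/2}$ is a $(d,k)$-scheme on $\mathcal H_\kappa$ with continuous accelerators, and
\[
I-A'X'(A')=A_t^{-1/2}\big(I-AX(A)\big)A_t^{1/2}.
\]
The right side is $O(t^p)$, uniformly in $A'$. By Theorem~\ref{thm:main}(b), for some $A'$ the left side has norm at least $ct^{d+1}$, with $c>0$ independent of $t$. Letting $t\to0$ gives $p\le d+1$.
\end{proof}

Consider an iteration whose step has the form \eqref{eq:circuit}, with inputs $A$ and $X_i$, $m$ products and $k$ accelerators. Say that it has order $p>1$ if $\|R_{i+1}\|\le c\|R_i\|^p$ for some constant $c$ and all $(A,X_i)$ near $(I,I)$.

\begin{corollary}
Let $m\ge1$ and $p>1$ be fixed. Suppose that for every $n$ there is such an iteration of order $p$, with $m$ products and $k(n)=o(n^2)$ accelerators per step. Suppose also that the step and its accelerators are all continuous or all semialgebraic. Then the efficiency index satisfies $p^{1/m}\le2$.
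\end{corollary}

\begin{proof}
The first $j$ steps from $X_0=I$ form a $(2^{mj},jk)$-scheme with residual $O(\|I-A\|^{p^j})$. For fixed $j$ and large $n$, Theorem~\ref{thm:order} gives $p^j\le2^{mj}+1$. Let $j\to\infty$.
\end{proof}

One step of CTM from $X_0=I$ is a $(3,1)$-scheme, so its order is at most four when $n>12$. The next statement shows that fourth order also persists along whole orbits, already for $n=3$.

\begin{proposition}\label{prop:CTM}
Let $n\ge3$, $A=I-\diag(2t,t,t,0,\ldots,0)$ and $X_0=I$. For small $t>0$, the iterates \eqref{eq:CTM} converge to $A^{-1}$, and the ratios $\|R_{i+1}\|/\|R_i\|^4$ stay between two positive constants.
\end{proposition}

\begin{proof}
Expanding \eqref{eq:CTM} gives $R_{i+1}=R_i^2(R_i^2-\nu_iI)+\nu_iR_i^4$. Suppose that $R_i=\diag(a,b,b,0,\ldots,0)$. Then $\nu_i=(a^4+2b^4)/(a^2+2b^2)$, and $R_{i+1}$ has the same form with
\[
a_+=2c+\nu_ia^4,\qquad b_+=-c+\nu_ib^4,\qquad c=\frac{a^2b^2(a^2-b^2)}{a^2+2b^2}.
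\]
If $3/2\le|a/b|\le3$, then $0.6\,b^4\le c\le6.6\,b^4$, and the other terms are $O(b^6)$. For small $|b|$ it follows that $b^4/2\le|b_+|\le7b^4$ and $|a_+/b_+|=2+O(b^2)$. So the conditions on $a$ and $b$ are preserved, and the result follows by induction.
\end{proof}

The sixth-order assertion of \cite[Theorem 2.1]{CT} is therefore incorrect. Its proof applies the definition of a limit with a tolerance that depends on the iteration index. We do have $R_{i+1}=R_i^6$ when $R_i$ is Hermitian of rank one. This may explain the orders observed in \cite{CT}, and our results do not contradict the timings reported there.

\section{Application to other matrix functions}\label{sec:fun}

The same argument applies to square roots, logarithms and exponentials. For a continuous $f:[1,\kappa]\to\R$, let $\Delta_d(f)$ be the error of best uniform approximation by polynomials of degree at most $d$.

\begin{theorem}
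Let $X$ be a $(d,k)$-scheme on $\mathcal H_\kappa$ with continuous accelerators. For every integer $D>d$ with $3D\sqrt k<n$,
\[
\sup_{A\in\mathcal H_\kappa}\|f(A)-X(A)\|\ge\Big(1-\frac{3D\sqrt k}n\Big)^{1/2}\Delta_d(f)-2\Delta_D(f).
\]
In particular, if $f$ and $d$ are fixed and $k=o(n^2)$, the best worst-case error of such schemes tends to $\Delta_d(f)$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $g$ be the best approximation to $f$ of degree at most $D$. Repeat the proof of Theorem~\ref{thm:main}(b) with this $D$ and with $F(z)=g(\alpha(zW))-P_y(\alpha(zW))$. Write $g(\alpha(\zeta))=\sum_{|j|\le D}c_j\zeta^j$. Applying \eqref{eq:chain} at most $D$ times gives
\[
g(\alpha(zW))\,x_h=\sum_{|j|\le D}c_jz^jx_{h+j}\qquad(h\in J).
\]
So \eqref{eq:scalar} becomes $\varphi=g\circ\alpha-\xi$. Symmetrizing as in Step 4 gives $\max_{|\zeta|=1}|\varphi|\ge\Delta_d(g)\ge\Delta_d(f)-\Delta_D(f)$. Step 3 is unchanged, and $\|f(A)-g(A)\|\le\Delta_D(f)$ on $\mathcal H_\kappa$. This proves the inequality.

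For the last assertion, let $n\to\infty$ and then $D\to\infty$. The value $\Delta_d(f)$ is attained by an ordinary polynomial in $A$.
\end{proof}

\section{Conclusions}\label{sec:conc}\label{sec:concl}

At any fixed degree, $o(n^2)$ continuous accelerators do not improve the worst-case residual of the Hyperpower and Chebyshev methods as $n\to\infty$, even by a constant factor. This holds whether they serve as coefficients, as scalings or as the entries of a preconditioner. With $k\ge4n$ of them, on the other hand, about $\log_2(n^2/k)$ products give the exact inverse on the same classes of matrices. These are worst-case statements, and accelerators can still be useful for particular spectra or structured matrices.

Two questions remain open. For $4n\le k\le n^2$, we have only placed the degree at which accelerators start to help between the orders $n/\sqrt k$ and $n^2/k$. We also do not know whether Theorem~\ref{thm:main}, like Theorem~\ref{thm:order}, extends to discontinuous semialgebraic accelerators of moderate complexity.

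\begin{thebibliography}{99}\small

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth, \emph{The gradient complexity of linear regression}, COLT 2020, arXiv:1911.02212.

\bibitem{Brunovsky} P.~Brunovsk\'y, \emph{A classification of linear controllable systems}, Kybernetika, 6 (1970), pp.~173--188.

\bibitem{CT} A.~Cordero and J.~R.~Torregrosa, \emph{Improving the efficiency of a Hyperpower method for approximating inverse matrices}, arXiv:2609.04433, 2026.

\bibitem{DMS} S.~Demko, W.~F.~Moss, and P.~W.~Smith, \emph{Decay rates for inverses of band matrices}, Math. Comp., 43 (1984), pp.~491--499.

\bibitem{DEM} M.~Derezi\'nski, E.~N.~Epperly, and R.~A.~Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.

\bibitem{DHM} R.~A.~DeVore, R.~Howard, and C.~Micchelli, \emph{Optimal nonlinear approximation}, Manuscripta Math., 63 (1989), pp.~469--478.

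\bibitem{EGGSV} W.~Eberly, M.~Giesbrecht, P.~Giorgi, A.~Storjohann, and G.~Villard, \emph{Faster inversion and other black box matrix computations using efficient block projections}, ISSAC 2007, arXiv:cs/0701188.

\bibitem{FisherFuller} M.~E.~Fisher and A.~T.~Fuller, \emph{On the stabilization of matrices and the convergence of linear iterative processes}, Proc. Cambridge Philos. Soc., 54 (1958), pp.~417--425.

\bibitem{FF} C.~Foias and A.~E.~Frazho, \emph{The Commutant Lifting Approach to Interpolation Problems}, Birkh\"auser, 1990.

\bibitem{Hellman} M.~E.~Hellman, \emph{A cryptanalytic time-memory trade-off}, IEEE Trans. Inform. Theory, 26 (1980), pp.~401--406.

\bibitem{Iversen} B.~Iversen, \emph{Cohomology of Sheaves}, Springer, 1986.

\bibitem{KPRK} M.~Krsti\'c, M.~D.~Petkovi\'c, K.~Rajkovi\'c, and M.~Kostadinov, \emph{Algorithm with variable coefficients for computing matrix inverses}, arXiv:2603.08196, 2026.

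\bibitem{Kung} H.~T.~Kung, \emph{A bound on the multiplicative efficiency of iteration}, J. Comput. System Sci., 7 (1973), pp.~334--342.

\bibitem{PS} V.~Pan and R.~Schreiber, \emph{An improved Newton iteration for the generalized inverse of a matrix, with applications}, SIAM J. Sci. Statist. Comput., 12 (1991), pp.~1109--1130.

\bibitem{Sao} P.~Sao, \emph{Fast evaluation of truncated Neumann series by low-product radix kernels}, arXiv:2602.11843, 2026.

\bibitem{Schulz} G.~Schulz, \emph{Iterative Berechnung der reziproken Matrix}, Z. Angew. Math. Mech., 13 (1933), pp.~57--59.

\bibitem{TC} K.~Topollai and A.~Choromanska, \emph{Cost-free spectral estimation for adaptive Newton--Schulz in matrix optimizers}, arXiv:2609.33047, 2026.

\bibitem{Volovikov} A.~Yu.~Volovikov, \emph{On a topological generalization of the Tverberg theorem}, Math. Notes, 59 (1996), pp.~324--326.

\bibitem{PRISM} S.~Yang, Z.~Wang, O.~Balabanov, N.~B.~Erichson, and M.~W.~Mahoney, \emph{PRISM: Distribution-free adaptive computation of matrix functions for accelerating neural network training}, arXiv:2601.22137, 2026.

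\end{thebibliography}

\end{document}
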